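# How small can a source be? Minimax rank-based transfer learning from many censored datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based transfer learning compares subjects only within a dataset, so each source may have its own transformation, error law and censoring pattern. We ask what a small source is worth when there are many of them. For censored transformation models with a fixed number of covariates, we determine the minimax rate for arbitrary sample sizes $n_k$. When all datasets share the coefficient direction, the rate $\delta$ solves $\delta^2\sum_k\min(n_k,n_k^3\delta)=1$. For $K$ datasets of size $n$ it is $(Kn)^{-1/2}+K^{-1/3}n^{-1}$, so the pooled parametric rate is attainable exactly when $K=O(n^3)$. The optimal procedure is a smoothed partial rank estimator whose bandwidth shrinks for pairs with nearby survival times. The lower bound holds even when all datasets have the same known covariate distribution. It arises from censoring that is synchronized with fine structure in the error law.

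**Keywords:** Covariate-dependent censoring; Incidental parameters; Minimax rate; Partial rank estimator; Transformation model.

## 1 Introduction

A clinical database breaks into many small cohorts once patients are grouped by pathogen, hospital or protocol. Qiao, Jiang and Lin (2025) improve a survival model for one type of sepsis by borrowing from nine other types, and they leave out the types with fewer than 40 patients. Their method adds up smoothed concordance statistics, each computed inside one cohort. They state their model with a common transformation, but observe that the method does not need one. Two patients are enough to form a comparison, so one could in principle add any number of tiny cohorts, each on its own time scale. What is such a cohort worth?

Rank estimation is well understood for one large dataset. The maximum rank correlation estimator (Han, 1987; Sherman, 1993), its censored version (Khan and Tamer, 2007) and the smoothed version (Song et al., 2007) converge at the parametric rate. Fan et al. (2020) allow the dimension to grow. For many groups of fixed size, within-group rank criteria are of maximum score type (Abrevaya, 2000; Khan and Tamer, 2007), for which cube-root rates are typical (Kim and Pollard, 1990). The lower bounds of Horowitz (1993) for such problems concern binary responses with covariate-dependent errors, and do not cover a continuous response with independent errors. Lee (2008) obtains the parametric rate in censored panels when the error law is known.

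In transfer learning, the bounds of Li, Cai and Li (2022), Tian and Feng (2023) and Qiao et al. (2025) involve the informative sample sizes through their total. Tian (2026) allows source-specific links, with sources much larger than the target. Cai, Chakraborty and Kpotufe (2026) obtain sharp rates for many tasks sharing a subspace, using Gaussian designs and uncensored responses for their nonlinear models. We know of no minimax result for censored transformation models with many small sources, even when the source size is fixed.

We show that a source of size $n$ is worth $\min(n,n^3\delta)$ observations when the accuracy sought is $\delta$. There are three difficulties. First, the usual bias and variance bounds for a single bandwidth give only $\min(n,n^2\delta)$. We gain a factor of $n$ by letting the bandwidth depend on the ranks of the two survival times. Second, all subjects in a source share one error law, so a lower bound cannot perturb their distributions separately. We use the censoring mechanism to convert one shared perturbation into subject-specific changes of hazard. Third, this perturbation is visible in the transformed times, and we must show that it is almost invisible in their ranks.

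Section 2 presents the model, the estimator and the theorems. Section 3 concludes. All proofs are in the Supplementary Materials that follow.

## 2 Methodology

### 2.1 Transformation Model

We observe independent datasets $\mathcal D^{(0)},\dots,\mathcal D^{(K)}$, of which $\mathcal D^{(0)}$ is the target. Dataset $k$ consists of $n_k\ge2$ independent copies of $(X,Y,\Delta)$, where $Y=\min(T,C)$, $\Delta=I(T\le C)$ and
$$g_k(T)=\beta^{(k)\top}X+\varepsilon,\qquad \|\beta^{(k)}\|=1 .$$
Here $X\in\mathbb R^p$ with $p\ge2$ fixed, $\|\cdot\|$ is the Euclidean norm, and $\varepsilon$ is independent of $(X,C)$. The map $g_k$ is an increasing homeomorphism from $(0,\infty)$ onto $\mathbb R$, and $C=\infty$ is allowed. The transformation and the laws of $\varepsilon$ and $(X,C)$ are unknown and may change with $k$. For a constant $M\ge1$, every dataset satisfies the following conditions.

**(C1)** $X$ has a density $\pi$ that is $M$-Lipschitz on $\mathbb R^p$ and vanishes outside the unit ball.

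**(C2)** $\varepsilon$ has a density $f$ whose envelope $f^*(v)=\sup_{|u|\le1}f(v-u)$ satisfies $\int f^*\le M$.

**(C3)** For every $y$, the map $x\mapsto P(C\ge y\mid X=x)$ is $M$-Lipschitz on the unit ball.

**(C4)** For some $v_0$, we have $f\ge1/M$ on $[v_0,v_0+1/M]$, and $P\{g_k(C)\ge v_0+2\mid X=x\}\ge1/M$ for all $x$.

Condition (C2) implies $f\le M/2$. It covers the Cox, proportional odds and log-normal models and requires no smoothness. Condition (C3) allows a fixed end of study. Condition (C4) ensures that informative events are observed.

Let $\mathcal P(h)$ be the set of such models with $\|\beta^{(k)}-\beta^{(0)}\|\le h$ for all $k$. Throughout, $\kappa$ denotes a constant depending only on $(p,M)$. We write $a\lesssim b$ for $a\le\kappa b$, and $a\asymp b$ when also $b\lesssim a$.

### 2.2 Transfer Learning Method

Let $\delta_*\in(0,1)$ be the unique solution of
$$\delta_*^2\sum_{k=0}^K\min(n_k,\,n_k^3\delta_*)=1. \tag{1}$$
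It depends only on the sample sizes. Let $S(v)=1/(1+e^{-v})$.

**Algorithm 1 (partial rank estimation with rank-dependent bandwidths).**

*Step 1. Reserve reference subjects.* In dataset $k$, set aside the first $t_k=\min(\lfloor n_k/2\rfloor-1,\lfloor\delta_*^{-1/2}\rfloor)$ subjects, and call their observed times $R_1,\dots,R_{t_k}$. There remain $m_k=n_k-t_k$ subjects.

*Step 2. Assign bandwidths.* For remaining subjects $i,j$ of the same dataset with $Y_j<Y_i$, let
$$J_{ij}=\min\{a\le t_k:\ Y_j<R_a\le Y_i\},$$
with $J_{ij}=\infty$ if there is no such $a$. Put $\sigma_a=\delta_*^{1/2}a^{-2/3}$ and $\sigma_\infty=\delta_*$.

*Step 3. Pool.* With $\alpha_k=\delta_*^2\min(n_k,n_k^3\delta_*)$, let $\widehat\beta$ be a measurable maximizer over the unit sphere of
$$\widehat Q(w)=\sum_{k=0}^K\frac{\alpha_k}{m_k(m_k-1)}\sum_{i\ne j}\Delta_jI(Y_i>Y_j)\,S\!\left(\frac{w^\top(X_i-X_j)}{\sigma_{J_{ij}}}\right).$$
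The inner sum runs over the remaining subjects of dataset $k$.

This modifies the pooling step of Qiao et al. (2025) in two ways. The weight of a small source is proportional to $n_k^3$. In addition, a pair that is separated only by a late reference subject, and so is probably close in rank, receives a small bandwidth.

### 2.3 Theoretical Properties

#### 2.3.1 Estimation error bound and minimax optimality

**Theorem 1 (error bound).** *For all $K$, all sample sizes and every model in $\mathcal P(h)$,*
$$E\|\widehat\beta-\beta^{(0)}\|^2\lesssim\delta_*^2+h^2 .$$

**Theorem 2 (minimax rate).** *There is $M_0=M_0(p)$ such that, for $M\ge M_0$, all $K\ge0$, all sample sizes and all $h\ge0$,*
$$\inf_{\widetilde\beta}\sup_{\mathcal P(h)}E\|\widetilde\beta-\beta^{(0)}\|^2\asymp\delta_*^2+\min(h^2,n_0^{-1}).$$
*The rate is unchanged if all datasets have one known covariate density satisfying (C1). It is attained by Algorithm 1, applied to all datasets when $h\le n_0^{-1/2}$ and to the target alone otherwise.*

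The infimum is over all estimators, including those that use the numerical survival times. No logarithmic factor is lost.

#### 2.3.2 The value of small sources

**Corollary 1.** *Let $M\ge M_0$.*

*(a) Suppose $h=0$ and all datasets have size $n$, and put $N=(K+1)n$. The minimax root mean squared error is of order*
$$N^{-1/2}+(K+1)^{-1/3}n^{-1}.$$
*It is $O(N^{-1/2})$ if and only if $K=O(n^3)$.*

*(b) Along any sequence of problems, the minimax risk is $o(1/n_0)$ if and only if $h=o(n_0^{-1/2})$ and*
$$\frac1{n_0}\sum_{k=1}^K\min\big(n_k,\,n_k^3n_0^{-1/2}\big)\to\infty .$$

By (b), the critical source size for improving on the target is $n_0^{1/4}$. Larger sources count in full, and smaller ones count in proportion to the cube of their size. By (a), no error bound of order $N^{-1/2}$ can hold uniformly over $\mathcal P(0)$.

With $t_k=0$, and with $n_k^2$ in place of $n_k^3$ in (1) and in the weights, the proof of Theorem 1 applies to a single bandwidth. It then guarantees the parametric rate only for $K=O(n)$. We do not prove a lower bound specific to that estimator.

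The next result identifies the cause of the cube-root term.

**Proposition 1.** *Suppose $h=0$. Suppose also that in every dataset $\pi$ is spherically symmetric and $C$ is independent of $X$. Then an estimator has mean squared error $\lesssim1/\sum_kn_k$, even if every $n_k$ equals 2.*

Theorem 2 applies to a known spherically symmetric density. For such a design, the whole loss is therefore due to the dependence of censoring on the covariates.

## 3 Conclusion

Small censored cohorts are useful, but their sizes cannot simply be added. Equation (1) gives their combined value up to constants, and a partial rank estimator attains it once its weights and bandwidths are changed.

The results are for fixed $p$, and the sparse high-dimensional analogue remains open. They concern the global maximizer of a nonconvex criterion, and we report no numerical study. The choice between pooling and using the target alone depends on $h$. Chakraborty and Maity (2026) study the cost of not knowing such discrepancies.

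## Supplementary Materials

### S1 Two facts about one dataset

We drop the index $k$ and let $F$ be the distribution function of $\varepsilon$.

**Lemma 1.** *For every interval $I$, the maps $x\mapsto P(Y\in I\mid X=x)$ and $x\mapsto P(Y\in I,\Delta=1\mid X=x)$ are $\kappa$-Lipschitz on the unit ball.*

*Proof.* We have
$$P(Y\ge y\mid x)=\{1-F(g(y)-\beta^\top x)\}P(C\ge y\mid x),$$
$$P(Y<y,\Delta=1\mid x)=E\{F(g(C\wedge y)-\beta^\top x)\mid X=x\}.$$
The function $F$ is Lipschitz. The expectations of a monotone $[0,1]$-valued function under two laws differ by at most their Kolmogorov distance, which (C3) controls. So both expressions are Lipschitz in $x$. Other intervals follow by differences and limits. ∎

For two independent subjects, put $d=X_1-X_2$ and
$$L(w)=P(\Delta_2=1,\ Y_1>Y_2,\ w^\top d>0),$$
$$D(x_1,x_2)=P(\Delta_2=1,Y_1>Y_2\mid x_1,x_2)-P(\Delta_1=1,Y_2>Y_1\mid x_1,x_2).$$

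**Lemma 2.** *If $\beta^\top x_1>\beta^\top x_2$, then $D(x_1,x_2)\asymp\beta^\top(x_1-x_2)$. For unit $w$, $L(\beta)-L(w)\asymp\|w-\beta\|^2$.*

*Proof.* Put $u_i=\beta^\top x_i$, $c=g(C_1\wedge C_2)$ and $z=(u_2+\varepsilon_2)\wedge c$. Then
$$D=E\operatorname{sign}\{(u_1+\varepsilon_1)\wedge c-z\}.$$
Replacing $u_1$ by $u_2$ makes this expectation zero and cannot increase the sign. The sign changes only if $\varepsilon_1\in[z-u_1,z-u_2]$, so $D\lesssim u_1-u_2$. It changes by 2 almost surely when $\varepsilon_1,\varepsilon_2\in[v_0,v_0+1/M]$, $0<\varepsilon_2-\varepsilon_1<u_1-u_2$ and $c\ge v_0+2$. Hence (C4) gives $D\gtrsim u_1-u_2$.

By symmetry, $L(\beta)-L(w)=E\{D(X_1,X_2)I(\beta^\top d>0>w^\top d)\}$. The density of $d$ is bounded and compactly supported. It is bounded below near zero, because it is Lipschitz and equals $\int\pi^2\gtrsim1$ at zero. The integral of $\beta^\top d$ over the part of a fixed centered ball where $\beta^\top d>0>w^\top d$ is of order $\|w-\beta\|^2$. ∎

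### S2 Proof of Theorem 1

Write $\delta=\delta_*$ and $e_k=\min(n_k,n_k^3\delta)$. Then $\sum_k\alpha_k=1$, $\alpha_k\le n_k\delta^2$ and $\sum_k\alpha_k^2/e_k=\delta^2$. Also $m_k\ge n_k/2$, and every bandwidth used is at least $\delta$. Let $E_R$ denote expectation given all reference times. Let $Q_k(w)$ be the $E_R$-expectation of one term of the inner sum in $\widehat Q$.

**Step 1. Smoothing bias.** We show that, for unit $w$,
$$\|\nabla(Q_k-L_k)(w)\|\lesssim\delta. \tag{2}$$
Fix a dataset and condition on its references. Let $\mu_a$ be the density of $d=X_i-X_j$ on the event $\{\Delta_j=1,Y_j<Y_i,J_{ij}=a\}$.

The points $R_1,\dots,R_{a-1}$ divide the time axis into left-closed intervals. The point $R_a$ splits one of them into a lower part $I^-$ and an upper part $I^+$. For finite $a$, the event above is the product event $\{Y_i\in I^+\}\cap\{Y_j\in I^-,\Delta_j=1\}$. Thus
$$\mu_a(d)=\int A(x+d)B(x)\,dx,$$
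where $A(x)=\pi(x)P(Y\in I^+\mid x)$ and $B(x)=\pi(x)P(Y\in I^-,\Delta=1\mid x)$. Both factors are $\kappa$-Lipschitz by Lemma 1. Therefore $\nabla\mu_a(d)=\int\nabla A(x)B(x-d)\,dx$ is $\kappa$-Lipschitz.

For $a=\infty$, given subject $j$, the event requires $Y_i$ to lie in an interval. Lemma 1 then shows that $\mu_\infty$ itself is $\kappa$-Lipschitz.

Put $\Phi_a(w,c)=\int\mu_a(d)I(w^\top d+c>0)\,dd$. If $\xi$ is standard logistic, then
$$Q_k(w)-L_k(w)=\sum_a\{E_\xi\Phi_a(w,\sigma_a\xi)-\Phi_a(w,0)\}.$$
For unit $w$,
$$\nabla_w\Phi_a(w,c)=\int_{w^\perp}(z-cw)\mu_a(z-cw)\,dz .$$
As a function of $c$, this has a $\kappa$-Lipschitz derivative for finite $a$, and is $\kappa$-Lipschitz for $a=\infty$. Since $E\xi=0$, the left side of (2) is $\lesssim\sum_{a\le t}\sigma_a^2+\sigma_\infty\lesssim\delta$.

**Step 2. The gradient of one term.** For unit $w$, this gradient is
$$U=\Delta_jI(Y_i>Y_j)\,\sigma_{J_{ij}}^{-1}S'(w^\top d/\sigma_{J_{ij}})\,d .$$
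We claim that
$$\|U\|\lesssim\delta^{-1},\qquad E_R(\|U\|\mid\text{either subject})\lesssim1,\qquad E_R\|U\|^2\lesssim\Gamma_k, \tag{3}$$
where $\Gamma_k$ depends on the references but not on $w$, and
$$E\Gamma_k\lesssim\delta^{-1/2}+(n_k\delta)^{-1}. \tag{4}$$

The first bound in (3) is immediate. For the second, fix subject $j$. The events $\{Y_i>Y_j,J_{ij}=a\}$ place $Y_i$ in disjoint intervals $I_a$. Let $\bar A_a(c)$ be the integral of $\pi(x)P(Y\in I_a\mid x)$ over the hyperplane $w^\top x=c$. These functions are $\kappa$-Lipschitz, and $\sum_a\bar A_a\lesssim1$. The conditional expectation is therefore
$$\lesssim\sum_a\{\bar A_a(w^\top X_j)+\sigma_a\}\lesssim1+\delta^{1/2}t^{1/3}\lesssim1 .$$
When subject $i$ is fixed, the same argument applies with $P(Y\in I_a,\Delta=1\mid x)$.

For the third bound, note that $(X_j,g(Y_j))$ has density at most $\pi(x)f^*(v)$ on $\{\Delta_j=1\}$. Let $J(v)$ be the index obtained when $g(Y_j)=v$. Integrating first over $X_j$ gives (3) with
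$$\Gamma_k=\int f^*(v)\,E_R\big[\sigma_{J(v)}^{-1}I\{g(Y_i)>v\}\big]\,dv .$$
On the event $\{g(Y_i)>v,\ J(v)>a\}$, with $0\le a\le t$, the time $Y_i$ is the unique smallest of those among $Y_i,R_1,\dots,R_a$ that exceed $g^{-1}(v)$. By exchangeability, this event has probability at most $1/(a+1)$. Summation by parts yields
$$E\Gamma_k\lesssim\delta^{-1/2}\sum_{a\le t}a^{-4/3}+\frac1{(t+1)\delta},$$
which proves (4).

**Step 3. Moments of the pooled gradient.** Put
$$Z=\widehat Q-\sum_k\alpha_kQ_k,\qquad \nu^2=\delta^2+\sum_k\alpha_k^2\Gamma_k/n_k^2 .$$
The quantity $n_k^{-2}\delta^{-1/2}$ is the geometric mean of $n_k^{-1}$ and $(n_k^3\delta)^{-1}$. So (4) gives $E\Gamma_k/n_k^2\lesssim1/e_k$, and hence $E\nu^2\lesssim\delta^2$. We show that, with $q=2p$ and for unit $w$,
$$E_R\|\nabla Z(w)\|^q\lesssim\nu^q. \tag{5}$$

Apply the Hoeffding decomposition to each coordinate. By (3), the linear part is a sum of independent centered terms, with $m_k$ terms bounded by $\kappa\alpha_k/n_k$ for each $k$. Its $q$-th moment is $\lesssim(\sum_k\alpha_k^2/n_k)^{q/2}\le\delta^q$.

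For the degenerate part we use the Rosenthal inequality of Giné, Latała and Zinn (2000, Section 2), together with decoupling (de la Peña and Giné, 1999, Theorem 3.1.1). For completely degenerate kernels $h_{ij}=h_{ji}$ of independent variables and $q\ge2$, it states that
$$E\Big|\sum_{i\ne j}h_{ij}\Big|^q\le\kappa_q\Big\{\Big(\sum_{i\ne j}Eh_{ij}^2\Big)^{q/2}+\sum_iE\Big(\sum_{j\ne i}E_jh_{ij}^2\Big)^{q/2}+\sum_{i\ne j}E|h_{ij}|^q\Big\},$$
where $E_j$ integrates over variable $j$. In our case $h_{ij}=0$ for subjects in different datasets, and (3) gives
$$|h_{ij}|\lesssim\frac{\alpha_k}{n_k^2\delta}\le\delta,\qquad\sum_jE_jh_{ij}^2\lesssim\frac{\alpha_k^2}{n_k^3\delta}\le\delta^2,\qquad\sum E_Rh_{ij}^2\lesssim\nu^2 .$$
The last two terms in braces are therefore $\lesssim\delta^{q-2}\nu^2$. This proves (5).

**Step 4. Localization.** Let $W(r)$ be the supremum of $|Z(w)-Z(\beta^{(0)})|$ over unit $w$ with $\|w-\beta^{(0)}\|\le r$. Since $q>p-1$, Morrey's inequality bounds $W(r)^q$ by $\kappa r^q$ times the average of $\|\nabla Z\|^q$ over this spherical cap. For $r>1$ we use the whole sphere. By (5), $E_RW(r)^q\lesssim(r\nu)^q$.

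Let $\rho=\|\widehat\beta-\beta^{(0)}\|$. Lemma 2, the bound (2) and the inequality $\widehat Q(\widehat\beta)\ge\widehat Q(\beta^{(0)})$ give
$$\rho^2\lesssim h^2+\delta\rho+W(\rho).$$
For $r\ge\kappa(h+\nu)$ with $\kappa$ large, Markov's inequality yields $P_R(r<\rho\le2r)\lesssim(\nu/r)^q$. Summing over dyadic $r$ and using $q>2$ gives $E_R\rho^2\lesssim h^2+\nu^2$. Taking expectations completes the proof. ∎

### S3 Proof of Theorem 2

For the target alone, the solution of (1) is $n_0^{-1/2}$. So the upper bound follows from Theorem 1.

The lower bound uses random signs on short blocks, a device familiar from Robins et al. (2009). Here the signs are shared by the error law and the censoring law.

#### S3.1 Two hypotheses for one dataset

Fix any $\pi$ satisfying (C1), and unit vectors $\beta_0,\beta_1$ at distance $\delta$. Write $u=\beta_1^\top x$ and $u^\circ=\beta_0^\top x$. Put $b=\kappa_0\delta$, where $\kappa_0\ge1$ is a large absolute constant chosen below. We assume that $b$ is smaller than a sufficiently small constant.

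Times are described on the transformed scale, and $g$ is chosen in Section S3.3. Each subject has an event time and a preliminary censoring time. In this section $V$ denotes their minimum, and $\Delta$ indicates that the event comes first. Follow-up ends at $-4$. The actual censoring time is thus the minimum of $-4$ and the preliminary one, and the data on this scale are $(X,\ V\wedge(-4),\ \Delta I(V\le-4))$.

Define
$$\Lambda(e)=-1/e\ \ (e\le-1),\qquad\Lambda(e)=2+e\ \ (e>-1),\qquad\bar F=e^{-\Lambda}.$$

*Null hypothesis.* The coefficient is $\beta_0$. The error and the preliminary censoring time are independent of each other and of $X$, and both have survival function $\bar F$. Thus $V$ has conditional survival function $H(v\mid x)=\bar F(v-u^\circ)\bar F(v)$. This model satisfies (C1)–(C4) for large $M$, with $v_0=-7$.

*Blocks.* For $j\ge0$, put $z_j=-2(1+b)^j$ and $E_j=(z_{j+1},z_j]$. A subject with $V-u\in E_j$ has *block* $j$, *window* $u+E_j$ and *position*
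$$r=\frac{V-u-z_{j+1}}{z_j-z_{j+1}}\in(0,1].$$
A subject with $V-u>-2$ has no block, and satisfies $V>-3$.

Let $\lambda_j=\Lambda(z_j)-\Lambda(z_{j+1})=b/|z_{j+1}|$. Under the null, let $\lambda_j^\circ(x)$ and $\gamma_j(x)$ be the integrated event and censoring hazards over the window $u+E_j$. Let $p_j(x)$ be the null probability of an event in this window for a subject at risk at its start. Define
$$A_j=1-e^{-\lambda_j},\qquad B_j=1-e^{-(\lambda_j^\circ+\gamma_j-\lambda_j)},\qquad\theta_j=48\pi_0\Big(\frac{1-p_j/A_j}{B_j}-\frac12\Big).$$
Here $\pi_0=3.14\ldots$, to distinguish it from the density $\pi$.

Both null hazards vary by a factor $1+O(b)$ across a window. Since $\Lambda'(e)=e^{-2}$ on the relevant range, we obtain, with absolute constants,
$$\lambda_j^\circ=\lambda_j\{1+O(\lambda_j/\kappa_0)\},\qquad\gamma_j\asymp\lambda_j,\qquad B_j=\gamma_j+O(b\lambda_j),$$
$$p_j=\lambda_j^\circ\{1-(\lambda_j^\circ+\gamma_j)/2+O(b\lambda_j)\}.$$
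Hence $p_j/A_j=1-\gamma_j/2+O\{\lambda_j(b+1/\kappa_0)\}$ and $\theta_j=O(b+1/\kappa_0)$. Fix $\kappa_0$ so that $|\theta_j|\le1$ for all small $b$.

*Alternative hypothesis.* The coefficient is $\beta_1$. Put
$$\phi(r)=\frac{\sin2\pi_0r}{4\pi_0},\qquad\psi(r)=\frac{\cos2\pi_0r-\cos4\pi_0r}{12\pi_0}.$$
These functions vanish at 0 and 1, integrate to zero, and have derivatives bounded by $1/2$. Also $\int_0^1\psi\phi'=1/(48\pi_0)$.

Take signs $s_j\in\{-1,1\}$. For $e\in E_j$ at position $r$, define the survival functions of the error and of the preliminary censoring time by
$$\bar F^s(e)=\bar F(z_{j+1})\big[1-A_j\{r+s_j\phi(r)\}\big],$$
$$G^s(u+e\mid x)=\frac{H(u+z_{j+1}\mid x)}{\bar F(z_{j+1})}\big[1-B_j\{r+s_j\theta_j\psi(r)\}\big]. \tag{6}$$
For $e>-2$, set $\bar F^s=\bar F$, and put the remaining censoring mass at infinity. The definitions of $A_j$ and $B_j$ make both functions continuous across block boundaries. Both are nonincreasing and tend to 1 at $-\infty$.

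**Lemma 3.** *For every $s$, the following hold.*

*(i) The alternative satisfies (C1)–(C4) when $M\ge M_0(p)$.*

*(ii) The covariate, the block (or its absence), and the mark $\Delta$ of a subject with a block have the same joint law as under the null.*

*(iii) Given these variables, with block $j$, the density of $r$ is $\{1+s_j\chi(r)\}\{1+O(b)\}$ times its null density. Here $|\chi|\le1/2$, and $\chi$ does not depend on $s$.*

*Proof.* For (ii), the product $\bar F^sG^s$ equals $H$ at every window boundary. For a subject at risk at the start of window $j$, the probability of an event in that window is
$$A_j\int_0^1\big[1-B_j\{r+s_j\theta_j\psi\}\big](1+s_j\phi')\,dr=A_j\Big\{1-B_j\Big(\frac12+\frac{\theta_j}{48\pi_0}\Big)\Big\}=p_j .$$

For (iii), the null density of $r$ is $1+O(b)$. Under (6) it is $(1+s_j\phi')\{1+O(b)\}$ when $\Delta=1$, and $(1+s_j\theta_j\psi')\{1+O(b)\}$ when $\Delta=0$.

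For (i), the error density is of order $e^{-2}$ on $e\le-2$ and is unchanged elsewhere. This gives (C2), and (C4) follows with $v_0=-7$.

To check (C3), fix $v\le-4$ and differentiate $G^s(v\mid x)$ on a region where $v-u$ stays in one block. The leading ratio in (6) and $B_j$ are bounded and have bounded gradients. We have $B_j\|\nabla_xr\|\lesssim\lambda_j/(b|z_j|)\lesssim1$. Finally,
$$B_j\theta_j=48\pi_0(1-p_j/A_j-B_j/2)$$
has a bounded gradient. Indeed, $p_j$ is an integral over $E_j$ of a null event density conditional on being at risk, and the logarithm of that density has a bounded $x$-gradient because $\Lambda'$ and $\Lambda''/\Lambda'$ are bounded. Thus $\|\nabla p_j\|\lesssim p_j\lesssim A_j$. Continuity across block boundaries now gives (C3). ∎

#### S3.2 The ranks nearly agree

Consider $n$ subjects. Let $P_0$ be their null law. Let $P_1$ be their law when independent uniform signs are drawn once for the whole dataset. Let $\mathcal O$ record the covariates, the set $\{i:V_i\le-4\}$, and the order and marks of the subjects in that set. Write $d_H$ for the Hellinger distance.

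**Lemma 4.** *If $n^2b\le1$, the laws of $\mathcal O$ under $P_0$ and $P_1$ satisfy $d_H^2\lesssim n^3b^3$.*

*Proof.* For $V_i<0$ put $\tau_i=-1/V_i$, and put $\tau_0=1/4$ for the end of follow-up. Under the null, and under the alternative given $s$, subjects are independent. Given $X_i$, the density of $(\tau_i,\Delta_i)$ on $(0,1/3]\times\{0,1\}$ lies between two positive constants, by Lemma 3.

**Step 1. Reduction to a rare event.** Call a subject *early* if its window meets $(-\infty,-4]$. Call an early subject *active* if its window contains $-4$ or meets the window of another early subject. A window containing $v$ has length at most $2b|v|$. Thus each active subject $i$ has a *partner* $i'\in\{0,\dots,n\}\setminus\{i\}$ with
$$\tau_i,\tau_{i'}\le1/3,\qquad|\tau_i-\tau_{i'}|\le\kappa b\tau_i. \tag{7}$$
The number $N_a$ of active subjects therefore satisfies $E_0N_a\lesssim n^2b$, and so $E_0N_a^2\lesssim n^3b$.

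Let $\mathcal B$ be the event that two active subjects have the same block. The variables in Lemma 3(ii) determine $\mathcal B$ and the active set. Together with the positions of the active subjects, they determine $\mathcal O$. They have the same law under $P_0$ and $P_1$, and are independent of the signs.

Outside $\mathcal B$, the active subjects use independent signs. Averaging in Lemma 3(iii) shows that their positions have conditional likelihood ratio $\{1+O(b)\}^{N_a}=1+O(bN_a)$, since $nb\le1$. If $q_0,q_1$ are the densities of $\mathcal O$, it follows that
$$|q_1-q_0|\le q_1P_1(\mathcal B\mid\mathcal O)+q_0P_0(\mathcal B\mid\mathcal O)+\kappa b\,q_0E_0(N_a\mid\mathcal O).$$
Using $d_H^2\le\int(q_1-q_0)^2/(q_1+q_0)$, we obtain
$$d_H^2\lesssim E_0\{P_0(\mathcal B\mid\mathcal O)^2\}+E_1\{P_1(\mathcal B\mid\mathcal O)^2\}+n^3b^3. \tag{8}$$
We bound the two expectations by the same argument.

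**Step 2. Revealing more information.** Divide $(0,1/3]$ into cells of length $1/(12n)$, so that $1/4$ is a cell boundary. Let $\mathcal O^*$ record the covariates and, under $P_1$, the signs. Let it also record which subjects have $\tau_i\in(0,1/3]$, with their cells, marks and order. Then $\mathcal O$ is a function of $\mathcal O^*$. By Jensen's inequality, it suffices to bound the $L^2$ norm of $P(\mathcal B\mid\mathcal O^*)$.

Given $\mathcal O^*$, different cells are independent. In a cell containing $D$ points, their joint density is at most $\kappa^D$ times that of uniform order statistics. Any $m\le4$ of these points therefore have joint density at most $\kappa^DD^m(12n)^m$, which is at most $\kappa^Dn^m$ after enlarging $\kappa$.

Let $D_i$ count the points in the cell of subject $i$ and its adjacent cells, with $D_i=0$ if $i$ has no cell. Given any four subjects, $D_i$ for one of these subjects is dominated by four plus a binomial variable with bounded mean. It thus has bounded exponential moments of every fixed order. Since $nb\le b^{1/2}$ is small, partners lie in equal or adjacent cells.

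For $i\ne l$, define two events. Both require that $\tau_i,\tau_l\in(0,1/3]$ and that $i$ and $l$ have the same block.

- $\mathcal A_{il}$ also requires $|\tau_i-\tau_l|\le\kappa_1b\tau_i$.
- $\mathcal A'_{il}$ also requires distinct indices $i',l'\notin\{i,l\}$, one of which may be 0, satisfying (7) for $i$ and $l$ respectively.

For a large enough constant $\kappa_1$, these events cover $\mathcal B$. Indeed, if the two partners coincide, or if one subject is the other's partner, then $\mathcal A_{il}$ occurs.

**Step 3. The events $\mathcal A_{il}$.** On $\mathcal A_{il}$, both $|V_i-V_l|$ and $|(V_i-u_i)-(V_l-u_l)|$ are $\lesssim b/\tau_i$. Hence $|u_i-u_l|\lesssim b/\tau_i$, and so
$$|\tau_i-\tau_l|\lesssim b\,\omega_{il},\qquad\omega_{il}=\min(1,\,b/|u_i-u_l|).$$
Write $i\sim l$ when the two cells are equal or adjacent. The density bound in Step 2 gives
$$P(\mathcal A_{il}\mid\mathcal O^*)\lesssim nb\,\kappa^{D_i}\omega_{il}I(i\sim l).$$
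Given subject $i$ and $X_l$, the probability of $i\sim l$ is $\lesssim1/n$. Since $u_l$ has a bounded density on $[-1,1]$, we have $E(\omega_{il}^2\mid X_i)\lesssim b$ and $E(\omega_{il}\mid X_i)\lesssim b^{3/4}$.

Now expand the square of $\sum_{i\ne l}\kappa^{D_i}\omega_{il}I(i\sim l)$, and integrate out the counts using Step 2. Identical pairs contribute $\lesssim n^2b/n=nb$. For distinct pairs, condition on their common subject if they have one. They contribute $\lesssim n^4(b^{3/4}/n)^2\le nb$. Consequently
$$\Big\|\sum_{i\ne l}P(\mathcal A_{il}\mid\mathcal O^*)\Big\|_2^2\lesssim n^3b^3. \tag{9}$$

**Step 4. The events $\mathcal A'_{il}$.** Put $\eta_i=\Lambda(V_i-u_i)=\tau_i/(1+u_i\tau_i)$. This is a uniformly bi-Lipschitz function of $\tau_i\in(0,1/3]$. Sharing a block forces $|\eta_i-\eta_l|\le b$.

For fixed partners, $\mathcal A'_{il}$ imposes three constraints of width $O(b)$ along the chain $i',i,l,l'$. If both partners are subjects, the constrained set has four-dimensional volume $\lesssim b^3/n$. If one partner is 0, it has three-dimensional volume $\lesssim b^3$. Summing over the at most $(D_i+1)(D_l+1)$ choices of partners gives
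$$P(\mathcal A'_{il}\mid\mathcal O^*)\lesssim(nb)^3\kappa^{D_i+D_l}I_{il}.$$
Here $I_{il}$ indicates that the images of the two cells under the respective maps $\tau\mapsto\eta$ are within distance $b$. It is $\mathcal O^*$-measurable and forces $|\eta_i-\eta_l|\lesssim1/n$, so $EI_{il}\lesssim1/n$. Minkowski's inequality yields
$$\Big\|\sum_{i\ne l}P(\mathcal A'_{il}\mid\mathcal O^*)\Big\|_2^2\lesssim\{n^2(nb)^3n^{-1/2}\}^2=n^9b^6\le n^3b^3. \tag{10}$$
Combining (8), (9) and (10) proves the lemma. ∎

#### S3.3 An unknown transformation hides everything else

The principle that a random monotone map can conceal all but the ranks is familiar from secretary problems; see Gnedin (1994). We prove the version we need.

**Lemma 5.** *For every $\epsilon>0$, there are a random transformation $g$, independent of the subjects and signs, and a Markov kernel with the following property. Under both $P_0$ and $P_1$, the law of the observed dataset is within total variation distance $\epsilon$ of the law obtained by applying the kernel to $\mathcal O$.*

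*Proof.* We first claim that, for all $m$, $D$ and $\epsilon'>0$, there are bounded random positive integers $\zeta_1<\dots<\zeta_D$ such that any two subsequences of the same length at most $m$ have laws within $\epsilon'$ in total variation.

The case $m=0$ is trivial. Let $(\xi_l)$ have the property for $m-1$ and $\epsilon'/2$, and let $\xi_0$ be an integer exceeding every possible value of $\xi_D$. Given $\xi$, draw $W_0,\dots,W_D$ independently, with $W_l$ uniform on $\{1,\dots,Q^{\xi_l}\}$. Put $\zeta_l=W_0+\dots+W_l$.

For $l_1<\dots<l_m$, the vector
$$(\zeta_{l_1},\ \zeta_{l_2}-\zeta_{l_1},\ \dots,\ \zeta_{l_m}-\zeta_{l_{m-1}})$$
equals $(W_0,W_{l_2},\dots,W_{l_m})$ plus conditionally independent shifts. Each shift is at most $D/Q$ times the range of the corresponding coordinate, so the two laws are within $mD/Q$. The law of $(W_0,W_{l_2},\dots,W_{l_m})$ depends on the indices only through that of $(\xi_{l_2},\dots,\xi_{l_m})$. The same argument covers shorter subsequences. Taking $Q$ large proves the claim.

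Now divide the $\tau$-interval $(0,1/4]$ into $D$ equal parts. Replace each $\tau_i\le1/4$ by an independent uniform point in a central subinterval of its part. The laws have densities. Hence, if $D$ is large and the central subintervals fill enough of the parts, this replacement changes both laws arbitrarily little in total variation. Also, with probability arbitrarily close to one, no two subjects share a part.

Take $\zeta_1<\dots<\zeta_{D+1}$ from the claim with $m=n+1$. Choose $g^{-1}$, viewed as a function of $\tau$, to map the $l$-th central subinterval affinely onto $[2\zeta_l,2\zeta_l+1]$ and to map $1/4$ to $2\zeta_{D+1}$. Extend it to an increasing homeomorphism. Given the occupied parts, the ordered observed times now have a law arbitrarily close to one that depends only on the number of occupied parts. They can therefore be simulated from $\mathcal O$, in the same way under both hypotheses. ∎

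#### S3.4 Completion of the proof

Take $\delta=c\delta_*$ for a small constant $c>0$. Under the first hypothesis every dataset follows the null model, with coefficient $\beta_0$. Under the second, every dataset has coefficient $\beta_1$, as follows.

If $n_k^2b\le1$, use (6) with signs drawn independently for each dataset. Under both hypotheses, draw $g_k$ independently from Lemma 5. Up to an arbitrarily small total variation error, this dataset is then a randomization of $\mathcal O$. By Lemma 4, its rank data contribute a squared Hellinger distance $\lesssim n_k^3\delta^3$.

If $n_k^2b>1$, keep the null error and censoring laws, fix $g_k$, and change only the coefficient. The density $-\bar F'$ is continuous and has a bounded logarithmic derivative, so its Fisher information for location is finite. This dataset contributes a squared Hellinger distance $\lesssim n_k\delta^2$.

In either case the contribution is $\lesssim\delta^2\min(n_k,n_k^3\delta)$. By (1), the sum over $k$ is $\lesssim c^2$. For small $c$, the two mixtures of the full data are thus within total variation distance $1/2$. Both priors are supported on $\mathcal P(0)$. Le Cam's method for two mixtures (Tsybakov, 2009, Chapter 2) gives minimax risk $\gtrsim\delta_*^2$.

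Finally, keep all sources at the null model. Let the target have the null error and censoring laws, and coefficient either $\beta_0$ or a unit vector at distance $c\min(h,n_0^{-1/2})$ from it. Both models lie in $\mathcal P(h)$, and their squared Hellinger distance is $\lesssim c^2$. This gives risk $\gtrsim\min(h^2,n_0^{-1})$. All the constructions use the same covariate density $\pi$, so Theorem 2 is proved. ∎

### S4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* For equal sizes, (1) gives $\delta_*=\max\{N^{-1/2},(K+1)^{-1/3}n^{-1}\}$, which proves (a).

For (b), put $\delta_0=n_0^{-1/2}\ge\delta_*$ and
$$\Theta=\delta_0^2\sum_{k=0}^K\min(n_k,n_k^3\delta_0)=1+\frac1{n_0}\sum_{k=1}^K\min(n_k,n_k^3\delta_0).$$
By (1), $(\delta_0/\delta_*)^2\le\Theta\le(\delta_0/\delta_*)^3$. Thus $\delta_*=o(\delta_0)$ if and only if $\Theta\to\infty$, and Theorem 2 applies. ∎

*Proof of Proposition 1.* We use the linear conditional mean argument of Li and Duan (1989). Split each dataset into $\lfloor n_k/2\rfloor$ disjoint pairs, and form $\Delta_2I(Y_1>Y_2)(X_1-X_2)$ for each pair. Its mean is $\frac12E\{D(X_1,X_2)(X_1-X_2)\}$.

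Since $C$ is independent of $X$, the function $D$ depends only on $\beta^\top X_1$ and $\beta^\top X_2$. Spherical symmetry gives $E(X\mid\beta^\top X)=(\beta^\top X)\beta$. The mean is therefore $c_k\beta$, with $c_k\gtrsim1$ by Lemma 2.

There are at least $\sum_kn_k/3$ such independent vectors, each of norm at most 2. Their average, normalized to unit length, has mean squared error $\lesssim1/\sum_kn_k$. ∎
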